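# THRESHOLDING UNDER SPATIALLY VARYING ANISOTROPY: EXACT RATES FOR HÖLDER EXPONENTS UP TO ONE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Thresholding in the anisotropic wavelet basis is rate optimal when each coordinate axis has its own fixed degree of smoothness. Neumann (2000) suggested that it should also do well when the anisotropy changes with the location. We study this question in the Gaussian white noise model with squared $L_2$ loss and fixed dimension. Hölder exponents $r_1\le\cdots\le r_d$ are given, and their assignment to the axes may vary arbitrarily from point to point. We show that this freedom does not change the minimax rate. If all finite exponents are at most one, however, the best rate attainable by shrinkage in any orthonormal basis is exactly the one belonging to the exponents $r_n^*=r_{\lceil 2\sqrt n\rceil-1}$. The anisotropic wavelet basis attains it. In particular, for Lipschitz functions with $k$ relevant variables at each point, the effective dimension is $k$ for the best estimator and $\min\{d,\lfloor (k+1)^2/4\rfloor\}$ for the best basis. We also show that the restriction on the exponents cannot simply be dropped.

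*Key words and phrases:* Anisotropic wavelet basis, certificate complexity, dominating mixed derivatives, local variable selection, lower bounds for orthonormal bases, optimal rate of convergence.

## 1. Introduction

A function of many variables can be estimated well only if it is simpler than its dimension suggests. One form of simplicity is anisotropy: the function is rough in a few directions and smooth, or even constant, in the others. There is often no reason why the rough directions should be the same everywhere. A response that is governed by a bottleneck, for instance, depends on different variables in different regions.

Neumann and von Sachs (1997) and Neumann (2000) showed that thresholding in a tensor product basis with mixed resolution scales is rate optimal under global anisotropic smoothness conditions. This basis is now often called hyperbolic. Since thresholding is also spatially adaptive, Neumann (2000, Remark 2) suggested that the good behavior should extend to spatially varying anisotropy. Later work on this basis, such as Autin, Claeskens and Freyermuth (2014) and Akakpo (2017), concerns maxisets and adaptation over global classes. Kerkyacharian, Lepski and Picard (2001) and Lepski (2015) select bandwidths locally, but derive their rates for classes in which each axis has a fixed exponent. Miller and Hall (2010) study variables that are redundant in parts of the domain.

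The closest results are those of Jeong and Ročková (2023) and Xu, Ghosh and Tan (2026). They divide the domain into boxes, let each box have its own exponents, at most one, and show that Bayesian forests and optimal decision trees are nearly minimax. Their classes permit jumps and growing dimension, which we do not consider. On the other hand, their bounds depend on the partition. We assume nothing about the regions on which the different anisotropies prevail.

In Section 2 we fix exponents $r_1\le\cdots\le r_d$ and require that, at every point, some permutation of them describes the smoothness. We first show that the minimax rate is the same as for a known, constant permutation. For exponents in $(0,1]\cup\{\infty\}$ we then find the exact rate of the best shrinkage estimator in the best orthonormal basis. It is obtained from the usual formula by replacing $(r_1,\dots,r_d)$ with the first $d$ terms of
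$$r_1,\ r_2,\ r_3,r_3,\ r_4,r_4,\ r_5,r_5,r_5,\ r_6,r_6,r_6,\ \dots,$$
where $r_k$ is repeated $\lceil k/2\rceil$ times. The anisotropic wavelet basis is optimal among all bases, and yet it can be far from minimax. For Lipschitz functions of 25 variables, nine of which are relevant at any given point, the two rates are $n^{-2/11}$ and $n^{-2/27}$ at noise level $n^{-1/2}$.

The upper bound rests on a lemma of independent interest, given in the Appendix. Suppose that the value of a continuous function at each point of a cube is fixed by some $k$ coordinates of that point. Then the function has no interactions of order above $\lfloor(k+1)^2/4\rfloor$. This bound is sharp, and it is stable under approximation. Its Boolean ancestor bounds the degree by the square of the certificate complexity, with equality for the AND–OR function; see Buhrman and de Wolf (2002). We borrow from that argument the idea of fixing the variables of one certificate at a time, and our extremal function is the real version of AND–OR. The new step uses continuity to make certificates meet in two coordinates, which leads to the factor $1/4$.

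Lower bounds for all orthonormal bases go back to Kashin (1985) and Donoho (1993), who used embedded hypercubes. A hypercube also bounds the minimax risk, so it cannot separate the two rates. We use instead a family with few free signs whose products generate many orthogonal directions. A polynomial loss of a different kind, for wavelet estimators of ridge functions, was shown by Schmidt-Hieber (2020).

Section 3 relates our classes to dominating mixed smoothness. There we allow the exponents themselves to vary, and we consider exponents above one. Section 4 discusses trees and open questions, and Section 5 contains the proofs.

## 2. Thresholding in Classes with Varying Anisotropy

Let $Q=[0,1]^d$. We observe
$$dY(x)=f(x)\,dx+\epsilon\,dW(x),\qquad x\in Q,\tag{2.1}$$
where $W$ is a Brownian sheet and $\epsilon\to0$. The norm of $L_2(Q)$ is denoted by $\|\cdot\|$. Constants may depend on $d$, on the parameters of the class and on the wavelets.

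Let $\underline\rho\in(0,\infty]^d$. We put $1/\infty=0$ and $h^\infty=0$ for $0\le h\le1$, so that an infinite exponent marks an irrelevant variable. Fix $K>0$. We say that $f$ *has smoothness $\underline\rho$ at $x$* if
$$|f(y)-P_x(y-x)|\le K\max_i|y_i-x_i|^{\rho_i}\qquad\text{for all }y\in Q.\tag{2.2}$$
Here $P_x$ is a polynomial with coefficients in $[-K,K]$, whose monomials $z^\alpha$ satisfy $\sum_i\alpha_i/\rho_i<1$ and involve only variables with $\rho_i<\infty$. If all finite $\rho_i$ are at most one, $P_x$ is the constant $f(x)$.

A *profile* is a vector $\underline r$ with $0<r_1\le\cdots\le r_d\le\infty$ and $r_1<\infty$. Let $H^{\underline r}(K)$ be the class of functions with smoothness $\underline r$ at every point, and let
$$V^{\underline r}(K)=\{f:\ \text{at each }x\in Q,\ f\text{ has smoothness }\underline\rho(x)\text{ for some permutation }\underline\rho(x)\text{ of }\underline r\}.$$
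All these functions are continuous and bounded by $K$. Define
$$s(\underline r)=\Big(\sum_{i=1}^d\frac1{r_i}\Big)^{-1},\qquad \vartheta(\underline r)=\frac{2s(\underline r)}{2s(\underline r)+1}.$$
The classical rate for fixed anisotropy is $\epsilon^{2\vartheta(\underline r)}$.

### 2.1. The minimax rate of convergence

Each permutation of $\underline r$ calls for its own grid, and we do not know which grid is appropriate where. The following scheme combines them.

Let $\mathcal P_1,\dots,\mathcal P_M$ be partitions of $Q$ into at most $N$ boxes each, and let $\Pi$ be a space of polynomials of dimension $q$. For an integer $T\ge1$ put
$$\gamma=1-\frac1{2M},\qquad w_l=\gamma^{T-l}\Big/\sum_{l'=1}^T\gamma^{T-l'},\qquad l=1,\dots,T.$$
With independent auxiliary Brownian sheets $W_1,\dots,W_T$, set
$$Y_l=Y+\epsilon\Big(w_l^{-1/2}W_l-\sum_{l'}w_{l'}^{1/2}W_{l'}\Big).$$
A computation of covariances shows that the $Y_l$ are independent and follow (2.1) with noise levels $\epsilon w_l^{-1/2}$. This is the usual splitting device; see Nemirovski (2000).

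Starting from $g_0=0$, let $g_l$ be the projection estimator computed from $Y_l$ on the space
$$L_l=\operatorname{span}\{p1_R,\ g_{l-1}1_R:\ p\in\Pi,\ R\in\mathcal P_1\cup\cdots\cup\mathcal P_M\}.$$
The idea of repairing a predictor repeatedly on overlapping regions is known from multi-group learning; see Tosh and Hsu (2022).

**Lemma 2.1.** *Call a cell good if on it $f$ is uniformly within $\eta$ of an element of $\Pi$. If the good cells of the $M$ partitions together cover $Q$, then*
$$E\|g_T-f\|^2\le e^{-T/M}\|f\|^2+M\eta^2+4(q+1)M^3N\epsilon^2 .$$

The randomization can be removed by taking the conditional expectation given $Y$.

**Theorem 2.1.** *For every profile $\underline r$,*
$$\inf_{\widehat f}\sup_{f\in V^{\underline r}(K)}E\|\widehat f-f\|^2\asymp\epsilon^{2\vartheta(\underline r)} .$$

### 2.2. A lower bound for all orthonormal bases

For the rest of this section we assume:

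**(A1)** Every finite $r_i$ is at most one.

Define
$$D(k)=\Big\lfloor\frac{(k+1)^2}4\Big\rfloor,\qquad k_n=\min\{k\ge1:D(k)\ge n\}=\lceil2\sqrt n\,\rceil-1,$$
and
$$\underline r^*=(r_{k_1},\dots,r_{k_d}),\qquad s^*=s(\underline r^*),\qquad\vartheta^*=\vartheta(\underline r^*).\tag{2.3}$$

Consider a nonrandom list of orthonormal bases of $L_2(Q)$, which may depend on $\epsilon$, $\underline r$ and $K$. We call $\widehat f$ a *shrinkage estimator* for this list if, almost surely, the list contains a basis $(e_\nu)$ such that
$$\langle\widehat f,e_\nu\rangle\ \text{ lies between }0\text{ and }\int e_\nu\,dY\qquad\text{for all }\nu .$$
This covers projection, hard and soft thresholding, and block and tree rules. Both the thresholds and the choice of the basis may depend on the data in any way, and even on $f$.

**Theorem 2.2.** *Assume* (A1). *There is $c>0$ such that the following holds for all sufficiently small $\epsilon$. For every list of at most $\exp(c\epsilon^{-\vartheta^*})$ orthonormal bases there is an $f\in V^{\underline r}(K)$ at which every shrinkage estimator for the list satisfies*
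$$E\|\widehat f-f\|^2\ge c\,\epsilon^{2\vartheta^*}.$$

### 2.3. Optimality of the anisotropic wavelet basis

Let $\{\psi_{j,m}\}$, $j\ge0$, be an orthonormal basis of $L_2[0,1]$, where level $0$ holds the scaling functions. We assume:

**(A2)** Level $j$ has $O(2^j)$ functions, each supported on an interval of length $O(2^{-j})$, and $\int\psi_{j,m}=0$ for $j\ge1$.

The Haar basis and the bases of Cohen, Daubechies and Vial (1993) qualify. The anisotropic basis $\mathcal B$ consists of all products $\psi_I(x)=\prod_i\psi_{j_i,m_i}(x_i)$, where $I=(\underline j,\underline m)$. Let $\theta_I=\langle f,\psi_I\rangle$ and $\widetilde\theta_I=\int\psi_I\,dY$.

Write $|\underline j|=\sum_ij_i$, and let $j_{(1)}\ge\cdots\ge j_{(d)}$ be the ordered levels. With the convention $0\cdot\infty=0$, put
$$u(\underline j)=\max_{n}\,j_{(n)}r_n^* .$$

**Lemma 2.2.** *Assume* (A1) *and* (A2). *Then, for all $f\in V^{\underline r}(K)$ and all $I$,*
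$$|\theta_I|\le C\,2^{-|\underline j|/2-u(\underline j)} .$$

Let $\widehat f^P$ be the projection estimator that keeps the coefficients with $\epsilon^22^{|\underline j|}\le2^{-2u(\underline j)}$. Let $\widehat f^{univ}$ be the universal estimator of Neumann (2000) with index set $\mathcal I_\epsilon=\{I:2^{|\underline j|}\le\epsilon^{-2}\}$. It applies hard or soft thresholding at $\lambda=\epsilon\sqrt{2\log\#\mathcal I_\epsilon}$ to the coefficients in $\mathcal I_\epsilon$ and discards the others. It does not use $\underline r$.

**Theorem 2.3.** *Assume* (A1) *and* (A2). *Then, uniformly over $V^{\underline r}(K)$,*
$$E\|\widehat f^P-f\|^2=O(\epsilon^{2\vartheta^*}),\qquad E\|\widehat f^{univ}-f\|^2=O\big((\epsilon^2\log\epsilon^{-1})^{\vartheta^*}\big).$$

By Theorems 2.2 and 2.3, $\epsilon^{2\vartheta^*}$ is the exact rate of the best basis, without any logarithmic factor.

**Remark 1.** We have $k_n=n$ for $n\le3$ and $3\le k_n<n$ for $n\ge4$. Hence, under (A1), shrinkage attains the minimax rate if and only if $d\le3$ or $r_3=\cdots=r_d$. In every other case it loses a power of $\epsilon$.

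**Remark 2.** (Local dimension $k$) Let $r_1=\cdots=r_k=r\le1$, and let the other exponents be infinite. The minimax rate and the rate of the best basis are then
$$\epsilon^{4r/(2r+k)}\qquad\text{and}\qquad\epsilon^{4r/(2r+\min\{d,D(k)\})}.$$
For $d\le D(k)$, shrinkage therefore has the same rate as on the full isotropic Hölder class. Beyond $D(k)$, its rate does not deteriorate any further.

## 3. Relation to Dominating Mixed Smoothness

Jeong and Ročková (2023) fix only the harmonic mean of the exponents. The pointwise version of their condition is as follows. For $0<s\le1$, let $G_s(K)$ consist of all $f$ that have, at each $x$, some smoothness
$$\underline\rho(x)\in((0,1]\cup\{\infty\})^d\qquad\text{with}\qquad\sum_i1/\rho_i(x)\le1/s .$$
Define
$$\underline\kappa_d=\frac d{k_d},\qquad\overline\kappa_d=1+\sum_{n=4}^d\frac1{k_n}.$$
The wavelet coefficients of such functions decay as they do under dominating mixed smoothness of order $s/\overline\kappa_d$.

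**Theorem 3.1.** *Let $0<s\le1$.*

(i) *The minimax risk over $G_s(K)$ lies between $c\,\epsilon^{4s/(2s+1)}$ and $C\epsilon^{4s/(2s+1)}(\log\epsilon^{-1})^{3d}$.*

(ii) *Under* (A2), *$|\theta_I|\le C2^{-|\underline j|(1/2+s/\overline\kappa_d)}$ on $G_s(K)$, and a projection estimator in $\mathcal B$ has maximal risk $O(\epsilon^{4s/(2s+\overline\kappa_d)}(\log\epsilon^{-1})^{d-1})$.*

(iii) *If $s\le1/k_d$, every shrinkage estimator in any orthonormal basis has maximal risk at least $c\,\epsilon^{4s/(2s+\underline\kappa_d)}$ over $G_s(K)$.*

The exponents in (ii) and (iii) agree for $d\le4$. As $d\to\infty$, we have $\underline\kappa_d\sim\sqrt d/2$ and $\overline\kappa_d\sim\sqrt d$. For $s\le 1/k_d$, the best basis thus loses a factor of order $\sqrt d$ in smoothness. We have not determined the exact factor for $d\ge5$.

We now drop (A1). Let $\mathcal F_m^{(d)}(K')$ be the class of functions whose weak derivatives $\partial^\alpha f$, $\alpha\in\{0,\dots,m\}^d$, have $L_2$ norms with sum at most $K'$. For wavelets with vanishing moments of orders $0,\dots,m$, Neumann (2000, Theorem 3.2) showed that a projection estimator in $\mathcal B$ has risk $O((\epsilon^2[\log\epsilon^{-1}]^{d-1})^{2m/(2m+1)})$ on this class.

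**Theorem 3.2.** *Let $\underline r$ be a profile with finite entries, and let $m\le s(\underline r)$ be a positive integer. Then $V^{\underline r}(K)\subseteq\mathcal F_m^{(d)}(K')$ for some $K'<\infty$.*

If $s(\underline r)$ is an integer, $\mathcal B$ is therefore minimax up to a logarithm in every dimension. An example is $\underline r=(7/2,7/2,7/2,7)$, for which $\vartheta^*<\vartheta(\underline r)$. Hence Theorem 2.2 is false without a condition such as (A1).

## 4. Discussion

### 4.1. Trees and forests

Recursive partitioning, as in Donoho (1997), is the usual alternative to the anisotropic basis. Its approximation power is limited by the same profile $\underline r^*$. Let $\Sigma_L$ be the set of linear combinations of $L$ indicators of axis-parallel boxes. It contains every sum of trees with at most $L$ leaves in total, wherever the splits are placed.

**Proposition 4.1.** *Assume* (A1). *Then*
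$$\sup_{f\in V^{\underline r}(K)}\ \inf_{g\in\Sigma_L}\|f-g\|\asymp L^{-s^*}.$$

For fixed anisotropy, a regular grid gives the order $L^{-s(\underline r)}$. So whenever $s^*<s(\underline r)$, the approximation bounds behind the optimality results for trees do not extend to pointwise anisotropy.

### 4.2. What remains open?

Our lower bounds are worst-case statements. The functions used for them change their anisotropy on a fine scale, so there is no conflict with positive results for a fixed partition.

We do not know the rate of the best basis for general profiles with exponents above one. It would also be interesting to replace the constant $K$ in (2.2) by a function in $L_p$, in the spirit of Besov classes. This can admit jumps, and Lemma A.1 fails without continuity. Finally, all our results are for model (2.1), and our constants grow rapidly with $d$.

## 5. Proofs

**Proof of Lemma 2.1.** The good cells cover $Q$. Hence, for one of the $M$ partitions, the integral of $(g_{l-1}-f)^2$ over its good cells is at least $\|g_{l-1}-f\|^2/M$. Replace $g_{l-1}$ on these cells by the approximating polynomials. The resulting function lies in $L_l$, so
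$$\operatorname{dist}(f,L_l)^2\le(1-1/M)\|g_{l-1}-f\|^2+\eta^2 .$$
The space $L_l$ is independent of $Y_l$ and has dimension at most $(q+1)MN$. Therefore
$$E\|g_l-f\|^2\le(1-1/M)\,E\|g_{l-1}-f\|^2+\eta^2+(q+1)MN\epsilon^2/w_l .$$
Since $1-1/M\le\gamma^2$ and $w_l\ge\gamma^{T-l}/(2M)$, we have $\sum_l(1-1/M)^{T-l}/w_l\le4M^2$. Iterating the last display gives the assertion. ∎

**Proof of Theorem 2.1.** Put $s=s(\underline r)$ and $t=\epsilon^{\vartheta(\underline r)}$, so that $\epsilon^2t^{-1/s}=t^2$. Let $\bar r$ be the largest finite $r_i$.

For each permutation $\underline\rho$ of $\underline r$, take the grid with $\lceil t^{-1/\rho_i}\rceil$ equal intervals in direction $i$. Let $\Pi$ consist of the polynomials of degree less than $\bar r$. By (2.2), the cell containing $x$ in the grid of $\underline\rho(x)$ is good with $\eta=Kt$. Lemma 2.1, with $M=d!$, $N\le2^dt^{-1/s}$ and $T=\lceil2M\log\epsilon^{-1}\rceil$, gives the risk $O(t^2)$.

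The lower bound is the classical one for $H^{\underline r}(K)\subseteq V^{\underline r}(K)$, and we only check that the usual hypercube satisfies (2.2). We ignore the variables with $r_i=\infty$. Let $\mu\ne0$ be a $C^\infty$ function supported in the open unit cube, let $N_i=\lceil t^{-1/r_i}\rceil$, and put
$$f(x)=c_0t\sum_{\underline m}\omega_{\underline m}\,\mu\big((N_ix_i-m_i)_i\big),\qquad\omega_{\underline m}=\pm1 .$$
With $[\alpha]=\sum_i\alpha_i/r_i$ we have $|\partial^\alpha f|\le C_\alpha c_0t^{1-[\alpha]}$. Let $P_x$ consist of the Taylor terms with $[\alpha]<1$, and put $\tau=\max_i|y_i-x_i|^{r_i}$. A Taylor term or remainder term of index $\alpha$ is $O(c_0t(\tau/t)^{[\alpha]})$.

If $\tau\le t$, Taylor's formula with remainder of order $\lceil\bar r\rceil$ gives $f(y)-P_x(y-x)=O(c_0\tau)$. If $\tau>t$, then $f(y)$ and each term of $P_x(y-x)$ are $O(c_0\tau)$. Thus $f\in H^{\underline r}(K)$ for small $c_0$. The hypercube has dimension of order $t^{-1/s}$ and edges of length of order $\epsilon$. Assouad's lemma gives the lower bound $c\,\epsilon^2t^{-1/s}=ct^2$. ∎

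**Proof of Theorem 2.2.** Let $d^*$ be the number of finite entries of $\underline r^*$.

*Step 1: the extremal function.* Place the positive integers in an array so that, for each $k$, the numbers $1,\dots,D(k)$ fill the upper left rectangle with $\lfloor(k+1)/2\rfloor$ rows and $\lceil(k+1)/2\rceil$ columns:
$$\begin{matrix}1&2&5&10&\cdots\\3&4&6&11&\cdots\\7&8&9&12&\cdots\\ \vdots&\vdots&\vdots&\vdots\end{matrix}$$
Keep only $1,\dots,d^*$, and let $R_1,\dots,R_p$ be the nonempty rows. Define
$$\Phi(z)=\min_{1\le a\le p}\ \max_{i\in R_a}z_i,\qquad z\in\mathbb R^{d^*}.$$
Given $z$, let $S(z)$ consist of a row at which the minimum is attained, together with one maximizing index from each other row. Then
$$|\Phi(z')-\Phi(z)|\le\max_{i\in S(z)}|z_i'-z_i|\qquad\text{for all }z'.\tag{5.1}$$
Indeed, the minimizing row bounds $\Phi(z')$ from above, and the maximizing indices of all rows bound it from below. Such unions of two one-sided certificates also appear in Gupta and Manoj (2022, Section 4).

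The set $S(z)$ meets the $k$th rectangle in at most $\lceil(k+1)/2\rceil+\lfloor(k+1)/2\rfloor-1=k$ elements. Hence its $l$th smallest element $n_l$ exceeds $D(l-1)$. This means that $k_{n_l}\ge l$, and so
$$r^*_{n_l}\ge r_l .\tag{5.2}$$

*Step 2: a family in $V^{\underline r}(K)$.* Let $0<t\le1$. For $i\le d^*$ put $N_i=\lfloor t^{-1/r_i^*}\rfloor$, and let $N=\prod_iN_i\asymp t^{-1/s^*}$. Let $b(v)=\min\{v,1-v\}$ on $[0,1]$ and $b=0$ elsewhere. For signs $\omega=(\omega_{i,m})$ define
$$g_i(v)=\sum_{m=0}^{N_i-1}\omega_{i,m}\,b(N_iv-m),\qquad f_\omega(x)=Kt\,\Phi\big(g_1(x_1),\dots,g_{d^*}(x_{d^*})\big).\tag{5.3}$$
Then $|f_\omega|\le Kt/2$. By (A1),
$$t\,|g_i(v)-g_i(v')|\le t\min\{1,N_i|v-v'|\}\le|v-v'|^{r_i^*}.$$
Apply (5.1) and (5.2) at $z=(g_i(x_i))_i$. This gives
$$|f_\omega(y)-f_\omega(x)|\le K\max_l|y_{n_l}-x_{n_l}|^{r_l}.$$
So (2.2) holds for any permutation that assigns $r_l$ to axis $n_l$ for each $l$. Hence $f_\omega\in V^{\underline r}(K)$.

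*Step 3: the terms of highest degree.* Let $\sigma_1,\dots,\sigma_{d^*}$ be independent uniform signs, and let $b_i\ge0$. We have
$$\Phi(z)=\int\big(1\{\Phi(z)>v\}-1\{0>v\}\big)\,dv,\qquad 1\{\Phi(z)>v\}=\prod_{a=1}^p\Big(1-\prod_{i\in R_a}1\{z_i\le v\}\Big).$$
Put $z_i=\sigma_ib_i$, expand the product, multiply by $\prod_i\sigma_i$ and take expectations. Only the term containing all variables survives. Since $E\,\sigma_i1\{\sigma_ib_i\le v\}=-\frac121\{-b_i\le v<b_i\}$, we obtain
$$E\Big[\Phi(\sigma_1b_1,\dots,\sigma_{d^*}b_{d^*})\prod_i\sigma_i\Big]=(-1)^{p+d^*}2^{1-d^*}\min_ib_i .\tag{5.4}$$

On the grid cell with index $\underline m$, the function $f_\omega$ depends only on the $d^*$ signs $\omega_{i,m_i}$. So $f_\omega$ is a multilinear polynomial in $\omega$ of degree at most $d^*$. By (5.4), the coefficient of $\prod_i\omega_{i,m_i}$ is
$$B_{\underline m}(x)=\pm2^{1-d^*}Kt\,\min_ib(N_ix_i-m_i).$$
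These $N$ functions are orthogonal and have a common squared norm $\beta^2\asymp t^2/N$. From now on let $t=\epsilon^{\vartheta^*}$, so that $\beta\asymp\epsilon$.

*Step 4: one basis.* Let $\omega$ be uniformly distributed and let $(e_\nu)$ be an orthonormal basis. Put
$$X_\nu=\langle f_\omega,e_\nu\rangle,\qquad v_\nu=\sum_{\underline m}\langle B_{\underline m},e_\nu\rangle^2,\qquad Z(\omega)=\Big(\sum_\nu\min\{X_\nu^2,\epsilon^2\}\Big)^{1/2}.$$
Orthogonality of distinct monomials gives $EX_\nu^2\ge v_\nu$. Bessel's inequality gives $v_\nu\le\beta^2$, and Parseval's identity gives $\sum_\nu v_\nu=N\beta^2$.

A polynomial $X$ of degree at most $d^*$ in independent uniform signs satisfies $EX^4\le9^{d^*}(EX^2)^2$ (Bonami (1970)). By the Paley–Zygmund inequality, $P(X_\nu^2\ge v_\nu/2)\ge9^{-d^*}/4$. As $v_\nu=O(\epsilon^2)$, it follows that $E\min\{X_\nu^2,\epsilon^2\}\ge cv_\nu$. Summing over $\nu$,
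$$EZ^2\ge c_1t^2,\tag{5.5}$$
where $c_1$ does not depend on the basis.

*Step 5: many bases.* Since $Z\le Kt$, the set $\Gamma=\{\omega:Z^2\ge c_1t^2/2\}$ has probability at least $c_1/(2K^2)$. Let
$$\varrho(\omega,\omega')=\sum_iN_i^{-1}\#\{m:\omega_{i,m}\ne\omega'_{i,m}\}.$$
The functions $f_\omega$ and $f_{\omega'}$ differ on a set of measure at most $\varrho(\omega,\omega')$. Hence
$$|Z(\omega)-Z(\omega')|^2\le\|f_\omega-f_{\omega'}\|^2\le K^2t^2\varrho(\omega,\omega').\tag{5.6}$$

Changing $\omega_{i,m}$ changes $\varrho(\omega,\Gamma)$ by at most $1/N_i$. The squares of these bounds add up to $\sum_i1/N_i\le2dt$. The bounded differences inequality (McDiarmid (1989)) yields
$$P\big(|\varrho(\omega,\Gamma)-E\varrho(\omega,\Gamma)|\ge a\big)\le2e^{-a^2/(dt)}.$$
Since $\varrho(\cdot,\Gamma)$ vanishes on $\Gamma$, its mean is $O(\sqrt t)$. For small $t$, it therefore exceeds $c_1/(8K^2)$ with probability at most $e^{-c_2/t}$. Otherwise (5.6) gives $Z^2\ge c_1t^2/8$.

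If the list has at most $e^{c/t}$ bases and $c<c_2$, some $\omega$ satisfies $Z^2\ge c_1t^2/8$ for all of them. Fix $f=f_\omega$.

*Step 6: the loss.* For a basis in the list, write $\int e_\nu\,dY=X_\nu+\epsilon\xi_\nu$ with independent standard normal $\xi_\nu$. If $\xi_\nu\operatorname{sgn}X_\nu\le-1$, every number between $0$ and $X_\nu+\epsilon\xi_\nu$ is at distance at least $\min\{|X_\nu|,\epsilon\}$ from $X_\nu$. Any shrinkage in this basis thus has loss at least
$$\sum_\nu\min\{X_\nu^2,\epsilon^2\}\,1\{\xi_\nu\operatorname{sgn}X_\nu\le-1\}.$$
The summands are independent and lie in $[0,\epsilon^2]$, and the mean of the sum is at least $c_3t^2$. By Chernoff's bound, the sum is below $c_3t^2/2$ with probability at most $\exp(-c_3t^2/(8\epsilon^2))$. Here $t^2/\epsilon^2=t^{-1/s^*}\ge1/t$, because $s^*\le1$.

For $c<c_3/8$ and small $t$, a union bound over the list shows that the loss is at least $c_3t^2/2$ with probability at least $1/2$. Since $t^2=\epsilon^{2\vartheta^*}$, this proves the theorem. ∎

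**Proof of Lemma 2.2.** We have $\int|\psi_I|\le C2^{-|\underline j|/2}$, which settles the case $\underline j=0$. Otherwise take any $n$ with $j_{(n)}\ge1$, and let $A$ be a set of $n$ coordinates with the largest levels. For $i\in A$, fix a point $a_i$ in the supporting interval of $\psi_{j_i,m_i}$.

Let $\Delta_Af(a,x)$ be the mixed difference (A.1) in the variables of $A$, with the other variables held at their values in $x$. Each of its terms other than $f(x)$ is free of some $x_i$ with $i\in A$. By (A2),
$$\theta_I=\int\psi_I(x)\,\Delta_Af(a,x)\,dx.\tag{5.7}$$

Fix the variables outside $A$, and consider $f$ on the product of the supporting intervals. Their lengths are at most $h=\min\{1,C2^{-j_{(n)}}\}$. At a point of this box, let $S$ consist of the coordinates in $A$ that receive one of the first $k_n-1$ entries of $\underline r$. The other coordinates have exponents at least $r_{k_n}=r_n^*$. By (2.2), $S$ is a $Kh^{r_n^*}$-certificate in the sense of the Appendix.

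Since $n>D(k_n-1)$, Lemma A.1 gives $|\Delta_Af|\le Ch^{r_n^*}$ on the support of $\psi_I$. Insert this in (5.7) and choose the best $n$. ∎

**Proof of Theorem 2.3.** By Lemma 2.2, $\sum_{\underline m}\theta_I^2\le C2^{-2u(\underline j)}$. We claim that, for $0<\delta\le1$,
$$\Omega(\delta):=\sum_{\underline j}\min\{\delta^22^{|\underline j|},\,2^{-2u(\underline j)}\}\le C\delta^{2\vartheta^*}.\tag{5.8}$$
The condition $u(\underline j)\le v$ means that $j_{(n)}\le v/r_n^*$ for all $n$. Summing geometric series for each ordering of the coordinates, we get
$$\sum_{u(\underline j)\le v}2^{a|\underline j|}\le C_a2^{av/s^*}\qquad(a>0,\ v\ge0).$$
Choose $v$ with $2^{-v}=\delta^{\vartheta^*}$, so that $\delta^22^{v/s^*}=2^{-2v}$. The terms with $u(\underline j)\le v$ contribute $O(2^{-2v})$, and those with $u(\underline j)=\infty$ vanish.

Fix $0<a<\vartheta^*$ and use $\min\{y,z\}\le y^az^{1-a}$. For $l=0,1,\dots$, the terms with $v+l<u(\underline j)\le v+l+1$ contribute at most
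$$C\big(\delta^22^{(v+l)/s^*}\big)^a\,2^{-2(1-a)(v+l)}=C\,2^{-2v}\,2^{-2l(1-a/\vartheta^*)}.$$
Summation over $l$ proves (5.8). The risk of $\widehat f^P$ is $O(\Omega(\epsilon))$, which gives the first assertion.

Hard or soft thresholding of $\widetilde\theta_I$ at $\lambda$ has risk at most
$$C\big(\epsilon^2(\lambda/\epsilon+1)\varphi(\lambda/\epsilon)+\min\{\lambda^2,\theta_I^2\}\big),$$
where $\varphi$ is the standard normal density; see Donoho and Johnstone (1994) and Neumann (2000, (2.13)). Summed over $\mathcal I_\epsilon$, this is $O(\epsilon\lambda+\Omega(\lambda))$. Outside $\mathcal I_\epsilon$ we have $\lambda^22^{|\underline j|}\ge1$, so the discarded coefficients also contribute $O(\Omega(\lambda))$. Now use (5.8) and $\lambda^2=O(\epsilon^2\log\epsilon^{-1})$. ∎

**Proof of Theorem 3.1.** (i) The lower bound follows from Theorem 2.1 with the profile $(s,\infty,\dots,\infty)$. For the upper bound choose an integer $J$ with $2^J\asymp\epsilon^{-2/(2s+1)}$. Use all dyadic grids with side lengths $2^{-j_i}$ and $|\underline j|\le J+d$. For $j_i=\lceil Js/\rho_i(x)\rceil$, the cell containing $x$ is good with $\eta=K2^{-Js}$ and $\Pi$ the constants. Apply Lemma 2.1 with $M=O(J^d)$, $N=2^{J+d}$ and $T=\lceil2M\log\epsilon^{-1}\rceil$.

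(ii) We use (5.7) in two ways. First let $A$ consist of $n\le3$ coordinates with positive levels, whose supporting intervals have lengths $h_i$. Put $\eta=(\prod_{i\in A}h_i)^s$. At every point, some $i\in A$ has $h_i^{\rho_i}\le\eta$, since otherwise
$$\prod_{i\in A}h_i>\eta^{\sum_{i\in A}1/\rho_i}\ge\eta^{1/s}.$$
So $A\setminus\{i\}$ is a $K\eta$-certificate. As $n>D(n-1)$ for $n\le3$, Lemma A.1 gives $|\Delta_Af|\le C\eta$.

Second, for any $n$, fewer than $k_n$ of the exponents at a point are below $k_ns$. The proof of Lemma 2.2 therefore applies with $k_ns$ in place of $r_n^*$. Together these bounds give $|\theta_I|\le C2^{-|\underline j|/2-sU}$, where
$$U=\max\Big\{\sum_{n\le\min\{3,d\}}j_{(n)},\ \max_{4\le n\le d}k_nj_{(n)}\Big\}\ge|\underline j|/\overline\kappa_d .$$
Projection onto the levels $|\underline j|\le J$ then has risk $O(J^{d-1}(\epsilon^22^J+2^{-2Js/\overline\kappa_d}))$. Balancing the two terms gives the result.

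(iii) Let $\underline r$ have $k_d$ entries equal to $k_ds$ and all others infinite. Then (A1) holds, $V^{\underline r}(K)\subseteq G_s(K)$, and $s^*=s/\underline\kappa_d$. Apply Theorem 2.2. ∎

**Proof of Theorem 3.2.** Fix $f\in V^{\underline r}(K)$ and $\alpha\in\{0,\dots,m\}^d$. For a permutation $\underline\rho$ of $\underline r$, let $E_{\underline\rho}$ be the set where $f$ has smoothness $\underline\rho$. It is closed, because the coefficients in (2.2) range over a compact set.

For $0<t\le1$ put $h_i=t^{1/\rho_i}$. Let $\delta_tf(x)$ be the forward difference of order $\alpha$ with steps $h_i$, divided by $h^\alpha$. It uses only values in the box $B=\prod_i[x_i,x_i+mh_i]$. Note that $h^\alpha\ge t^{m/s(\underline r)}\ge t$.

Suppose that $B\subseteq Q$ contains a point $z\in E_{\underline\rho}$. Then $f-P_z(\cdot-z)=O(t)$ on $B$, and $\partial^\alpha P_z(\cdot-z)$ is uniformly bounded there. Hence
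$$|\delta_tf(x)|\le C_1,\tag{5.9}$$
where $C_1$ depends only on $\underline r$, $m$ and $K$.

Let $O$ be the largest open subset of $(0,1)^d$ on which the distribution $\partial^\alpha f$ is a function bounded by $C_1$. Then (5.9) also holds if $B\subseteq O$. Indeed, for smooth functions $\delta_tf(x)$ is an average of $\partial^\alpha f$ over $B$, and the general case follows by mollification and continuity.

Suppose that $Z=(0,1)^d\setminus O$ is nonempty. It is covered by finitely many closed sets $E_{\underline\rho}$. So there are a $\underline\rho$ and an open set $U\subseteq(0,1)^d$ with $\emptyset\ne U\cap Z\subseteq E_{\underline\rho}$. Every box $B\subseteq U$ either meets $E_{\underline\rho}$ or lies in $O$, so (5.9) holds for this $\underline\rho$ whenever $B\subseteq U$.

As $t\to0$, $\delta_tf$ converges to $\partial^\alpha f$ in the sense of distributions on $U$. Thus $U\subseteq O$, which is a contradiction. Hence $|\partial^\alpha f|\le C_1$ almost everywhere. ∎

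**Proof of Proposition 4.1.** Take the Haar basis, and keep the true coefficients with $\delta^22^{|\underline j|}\le2^{-2u(\underline j)}$. By (5.8), there are $O(\delta^{2\vartheta^*-2})$ of them, and the squared error is $O(\delta^{2\vartheta^*})$. Each basis function lies in $\Sigma_{2^d}$. Choosing $\delta^{2\vartheta^*-2}$ as a small multiple of $L$ gives the upper bound.

For the lower bound, take (5.3) with all signs positive. Choose $t\asymp L^{-s^*}$ such that $N\ge2^{d+1}L$. By fixing the last $d-d^*$ variables, we may assume that $d=d^*$. On each grid cell, $f_\omega$ is then a rescaled copy of $KtF$, where $F(v)=\Phi(b(v_1),\dots,b(v_d))$.

The mixed difference of $F$ between $0$ and $(1/2,\dots,1/2)$ is $\pm1/2$. Subtract from $F$ its average in each variable in turn. The result is continuous and has the same mixed difference, so it is nonzero. Its norm is the $L_2$ distance from $F$ to the sums of functions that omit a variable.

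The boxes of $g\in\Sigma_L$ have at most $2^dL$ vertices, so at least $N/2$ open cells contain no vertex. On such a cell, each indicator is free of at least one variable. The cell therefore contributes at least $ct^2/N$ to $\|f_\omega-g\|^2$. Hence $\|f_\omega-g\|^2\ge ct^2/2$. ∎

## Appendix

Let $B=B_1\times\cdots\times B_n$ be a product of compact intervals, and let $F:B\to\mathbb R$. For $a,b\in B$ define the mixed difference
$$\Delta F(a,b)=\sum_{A\subseteq\{1,\dots,n\}}(-1)^{\#A}F(a_A,b_{A^c}).\tag{A.1}$$
We call $S\subseteq\{1,\dots,n\}$ an *$\eta$-certificate at $x$* if $|F(y)-F(x)|\le\eta$ for all $y\in B$ with $y_S=x_S$.

**Lemma A.1.** *Let $F$ be continuous, $k\ge0$ and $\eta\ge0$. Suppose that every point has an $\eta$-certificate with at most $k$ elements. If $n>D(k)$, then*
$$|\Delta F(a,b)|\le C(n)\,\eta\qquad\text{for all }a,b\in B .$$

For $\eta=0$ we may apply the lemma to every restriction of $F$ to more than $D(k)$ variables. The identity $F(x)=\sum_A\Delta_AF(a,x)$, with the variables outside $A$ held at $a$, then writes $F$ as a sum of continuous functions of at most $D(k)$ variables. The function $\Phi$ in $D(k)$ variables shows, by (5.1) and (5.4), that this number cannot be lowered.

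**Proof.** We may assume that $\eta>0$, and we say "certificate" for "$\eta$-certificate". We prove the following stronger statement by induction on $k\ge-1$.

> $(\mathrm P_k)$ Let $n>D(k)$, let $F$ be continuous, and let $E\subset\mathbb R$ have at most $L$ elements. Suppose that every $x$ with $\operatorname{dist}(F(x),E)>2\eta$ has a certificate with at most $k$ elements. Then $|\Delta F(a,b)|\le C(k,n,L)\,\eta$ for all $a,b\in B$.

The lemma is the case $E=\emptyset$. We shall use that $D(-1)=D(0)=0$ and $D(k)=D(k-2)+k$.

Let $k\in\{-1,0\}$. If some point has the empty certificate, the oscillation of $F$ is at most $2\eta$. Otherwise the range of $F$ is an interval within distance $2\eta$ of $E$, and its length is at most $4L\eta$. Since $n\ge1$, $(\mathrm P_k)$ follows.

Now let $k\ge1$ and assume $(\mathrm P_{k-2})$.

*Step 1: choice of a box.* Define the *color* of $v\in B_i$ as the family of all sets $S$ that are a certificate at some $x\in B$ with $x_i=v$. There are at most $M=2^{2^n}$ colors.

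Let $Z$ be the set of numbers within $2^{n+1}\eta$ of a sum $\sum_A(-1)^{\#A}e_A$ with all $e_A\in E$. Its Lebesgue measure satisfies $|Z|\le L^{2^n}2^{n+2}\eta$. If all $2^n$ values in (A.1) are within $2\eta$ of $E$, then the mixed difference lies in $Z$.

Given $a$ and $b$, put $\delta_0=|\Delta F(a,b)|$ and $\delta_i=\delta_0/(4M)^i$. It suffices to show that $\delta_n\le C\eta$. We may therefore assume that $\delta_n>|Z|$.

For $i=1,\dots,n$ in turn, we replace $a_i$ and $b_i$ by two points of the same color in such a way that, afterwards,
$$|\Delta F(a,b)|\ge\delta_i\qquad\text{and}\qquad\Delta F(a,b)\notin Z.\tag{A.2}$$
To do so, write the current mixed difference as $G(b_i)-G(a_i)$, where $G$ is the mixed difference in the other variables. By continuity, $G(B_i)$ is an interval of length at least $\delta_{i-1}$. Hence some color class $U\subseteq B_i$ has an image $G(U)$ of outer measure at least $\delta_{i-1}/M=4\delta_i$.

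Take any new $a_i\in U$. The set $Z\cup[-\delta_i,\delta_i]$ has measure less than $3\delta_i$. So there is a new $b_i\in U$ for which $G(b_i)-G(a_i)$ lies outside this set. This gives (A.2).

After the last replacement, $a_i$ and $b_i$ have the same color for every $i$. Since $\Delta F(a,b)\notin Z$, some vertex $z\in\prod_i\{a_i,b_i\}$ satisfies $\operatorname{dist}(F(z),E)>2\eta$. Let $S$ be a certificate at $z$ with $\#S\le k$.

*Step 2: certificates meet $S$ twice.* Fix $w\in\prod_{i\in S}\{a_i,b_i\}$. For $i\in S$, the points $w_i$ and $z_i$ have the same color. So there is a point $z^{(i)}\in B$ with $z^{(i)}_i=w_i$ at which $S$ is a certificate. Put
$$E'=E\cup\{F(z)\}\cup\{F(z^{(i)}):i\in S\}.$$
Let $x$ satisfy $x_S=w$ and $\operatorname{dist}(F(x),E')>2\eta$. It has a certificate $S'$ with $\#S'\le k$. We claim that $\#(S\cap S')\ge2$.

If $S\cap S'=\{i\}$, some $y\in B$ agrees with $x$ on $S'$ and with $z^{(i)}$ on $S$, because $x_i=z_i^{(i)}$. Then
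$$|F(x)-F(z^{(i)})|\le|F(x)-F(y)|+|F(y)-F(z^{(i)})|\le2\eta,$$
which contradicts the choice of $x$. If $S\cap S'=\emptyset$, the same argument applies with $z$ in place of $z^{(i)}$. This proves the claim.

*Step 3: the induction.* Let $F_w$ be the function of the variables outside $S$ obtained by setting $x_S=w$. By Step 2, every point at which $F_w$ is more than $2\eta$ away from $E'$ has a certificate $S'\setminus S$ for $F_w$ with at most $k-2$ elements. For $k=1$ this means that there is no such point.

The number of variables of $F_w$ is
$$n-\#S>D(k)-k=D(k-2),$$
and $\#E'\le L+k+1$. By $(\mathrm P_{k-2})$, all mixed differences of $F_w$ are at most $C\eta$ in absolute value.

Finally, $\Delta F(a,b)$ is a signed sum, over the $2^{\#S}$ choices of $w$, of mixed differences of the $F_w$. Together with (A.2) this gives $\delta_n\le2^kC\eta$, which proves $(\mathrm P_k)$. ∎
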